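# Constant-Depth Non-Expansive State-Space Models Need Polynomial Dimension to Evaluate Boolean Formulas at Logarithmic Fixed-Point Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li, Liang, Shi and Song argued that Mamba can neither compose permutations nor evaluate formulas unless $\mathsf{TC}^0=\mathsf{NC}^1$. Dense transition matrices remove the first limitation. We prove, without any complexity conjecture, that the second persists at small state size when the transitions have spectral norm at most one, as in Mamba, DeltaNet, Gated DeltaNet and DeltaProduct.

Consider such a model with $L$ layers, state dimension $d$ and fixed-point precision $p$. Assume that its arithmetic is exact or that its answers tolerate errors of size $2^{-p}$. If it evaluates the complete AND–OR tree with $n$ leaves, then
$$\log n=O\Big(L\,\log(dp)\,\log\big(2+\tfrac{p}{\log (dp)}\big)\Big).$$
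Thus constant depth and $p=O(\log n)$ force $d=n^{\Omega(1)}$, and for $p=O(\log d)$ the optimal dimension is $n^{\Theta(1/L)}$. The norm bound is essential: one unconstrained layer of dimension $\log n+1$ suffices. For diagonal floating-point models that tolerate relative errors of size $2^{-p}$, we prove $d(p+\log n)\ge n^{\Omega(1/L)}$ with no norm bound.

## 1 Introduction

A state-space model (SSM) stacks recurrences $h_t=A_th_{t-1}+b_t$ whose coefficients are computed from the layers below. In Mamba [GD23], the matrices $A_t$ are diagonal. Building on [MPS24], Chen, Li, Liang, Shi and Song [CLL+24] placed Mamba in uniform $\mathsf{TC}^0$. They named three tasks that it then cannot solve unless $\mathsf{TC}^0=\mathsf{NC}^1$: permutation composition, Boolean formula evaluation and arithmetic formula evaluation.

The first task has guided the design of newer architectures. Products of Householder matrices compose permutations in one layer while keeping $\|A_t\|\le1$, the usual condition for stability [GSZ+25, SCZ+25]. Permutation composition is $\mathsf{NC}^1$-complete [Bar89], so the $\mathsf{TC}^0$ argument does not apply to these models.

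Completeness does not tell us whether they evaluate formulas. The reduction from formulas to permutations rereads its input many times, and the model would have to perform that reduction itself. Memory bounds do not decide the matter either, since a balanced formula can be evaluated in one pass with $O(\log n)$ bits. This leaves the question: *can a stable SSM with few layers and a small state evaluate a formula?*

We show that it cannot, in the precision model of Section 3.3. The hard instance is the complete AND–OR tree, in which only the leaves vary. We allow arbitrary functions between layers, arbitrary positional information, and layers that run in either direction.

**Table 1.** Size needed to evaluate the AND–OR tree with $n$ leaves using a constant number $L$ of layers. Here $p=O(\log n)$, in the sense of Definitions 3.5 and 3.6.

| Transitions | Numbers | Necessary | Sufficient |
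|---|---|---|---|
| Dense, norm at most $1$ | fixed point | $d\ge n^{\Omega(1/(L\log 2L))}$ | $d=O(n^{1/L})$ |
| Diagonal, any norm | floating point | $d\ge n^{\Omega(1/L)}$ | $d=O(n^{1/L})$ |
| Blocks of size at most $\sqrt{\log n}$, any norm | fixed point | $d\ge2^{\Omega(\sqrt{\log n})}$ | $d=O(n^{1/L})$ |
| Dense, any norm | fixed point | $d=\Omega(\log n/\log\log n)$ | $d=\log n+1$ |

Our contributions are the following.

- We prove a depth–dimension lower bound for all non-expansive fixed-point SSMs (Theorem 5.1). It is tight up to the constant in the exponent when $p=O(\log d)$. Such models solve the $S_5$ word problem in dimension five, so two of the three tasks of [CLL+24] are far harder for them than the other.
- We prove a bound for diagonal floating-point SSMs that tolerate relative rounding errors (Theorem 5.3). It covers the global selection mechanism of [CLL+24].
- We show that many small unconstrained fixed-point heads cannot efficiently replace one head of logarithmic dimension (Theorem 5.4).
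- We locate the stability threshold. Suppose $\|A_t\|\le1+\eta$, the depth is constant and the fixed-point precision is logarithmic. Then $\eta\le n^{-\Omega(1)}$ forces polynomial dimension, while $\eta\ge n^{-o(1)}$ permits dimension $n^{o(1)}$ with two layers (Corollary 5.2 and Theorem 5.5).

These results do not cover models whose answers depend on a particular rounding rule. They also do not reach the arbitrary polynomial sizes in the conditional statement of [CLL+24]. With arbitrary functions between layers, no lower bound holds at those sizes.

**Roadmap.** Section 2 reviews earlier work, and Section 3 defines the task and the model. Section 4 shows how to hide the value of a subformula from one layer. Section 5 derives the hardness results, and Section 6 concludes.

## 2 Related Work

**Circuit Complexity of SSMs.** The limitations in [MPS24, CLL+24] follow from $\mathsf{TC}^0$ upper bounds and are conditional. Merrill et al. [MJL+26] place general linear RNNs in $\mathsf{PNC}^1$ and show that DeltaNet and RWKV-7 solve complete problems for that class. Their separation from nonlinear RNNs is also conditional.

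**Unconditional Limits.** Shakerinava et al. [SKRC26] and Rochau [Roc27] characterize the finite groups that diagonal or block-structured stacks can track at all lengths. Our bounds concern a single length and let the dimension grow with it.

Zubić et al. [ZLWS26] prove polynomial bounds for composing functions given as tables. They summarize each interval of the input by an affine map and apply communication complexity. For our task, every interval has an $O(\log n)$-bit summary, namely the values of its maximal complete subtrees. That reduction therefore cannot give a polynomial bound here.

**Stable Dense Transitions.** Grazzi et al. [GSZ+25] use the Krohn–Rhodes theorem to recognize every regular language with transitions of norm at most one. Their depth grows with the automaton, whereas one unconstrained layer suffices [MPS24]. Petty, Merrill and Sabharwal [PMS26] give related constructions and show that a specific rounding rule can add expressive power. See also [NCB26] on the role of arithmetic.

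**Origins of the Techniques.** Removing layers by restricting inputs goes back to [FSS84], and Hahn [Hah20] applied it to Transformers. Sauerhoff and Sieling [SS05] showed that disjointness is hard for reversible and quantum read-once programs; Lemma 4.5 uses the same obstruction. Splitting contractions into an isometric and a decaying part is familiar from quantum automata [AF98]. The error reduction in Lemma 4.6 resembles the Solovay–Kitaev recursion [DN06]. Lemma B.2 adapts the standard one-way lower bound for indexing.

## 3 Preliminaries

Section 3.1 introduces the formulas, Section 3.2 the layers, and Section 3.3 the precision models.

**Notation.** Logarithms are in base two. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_r$ for the $r$-th largest singular value. A *contraction* is a matrix of norm at most one. We assume $d,p\ge2$.

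### 3.1 AND–OR Trees

**Definition 3.1 (AND–OR tree).** Let $T_0(z)=z$. For $h\ge1$, split $z\in\{0,1\}^{4^h}$ into consecutive quarters $z^{(1)},\dots,z^{(4)}$ and put
$$T_h(z)=\big(T_{h-1}(z^{(1)})\wedge T_{h-1}(z^{(2)})\big)\vee\big(T_{h-1}(z^{(3)})\wedge T_{h-1}(z^{(4)})\big).$$
We call $h$ the *height*. The task is to evaluate $T_H$, which has $n=4^H$ leaves.

The input lists the leaves from left to right. For lower bounds we allow fixed symbols around and between them, provided that the first and last leaves of any subtree with $N$ leaves are $O(N)$ positions apart. This includes infix notation and Buss's postfix notation [Bus87]. It also includes arithmetic formulas over any ring with $1\ne0$, by writing $xy$ for $x\wedge y$ and $1-(1-x)(1-y)$ for $x\vee y$.

Let $D_m(x,y)=\bigvee_{i=1}^m(x_i\wedge y_i)$, with variables ordered $x_1,y_1,\dots,x_m,y_m$. We call $x_i$ and $y_i$ *partners*.

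**Fact 3.2.** Fixing leaves of $T_h$ yields $D_m$ whenever $h\ge1$ and $m\le2^h$.

*Proof.* We have $T_1=D_2$. Setting the second and fourth quarters of $T_h$ to one leaves an OR of two copies of $T_{h-1}$. Apply induction, and set unwanted terms to zero. ∎

**Fact 3.3 (Pigeonhole).** Let $0<\varepsilon\le1\le R$ and $m\ge Cr\log(2rR/\varepsilon)$, for a large absolute constant $C$.

1. Every map $\{0,1\}^m\to[-mR,mR]^r$ sends two distinct inputs to points within $\varepsilon$ in each coordinate.
2. Let $f:\{0,1\}^{2m}\to\mathbb R^r$ be affine, with the coefficient of each variable in $[-R,R]^r$. Then some $z,z'$ satisfy $D_m(z)\ne D_m(z')$ and $\|f(z)-f(z')\|_\infty\le\varepsilon$.

*Proof.* For part 1, cover the cube by at most $(3mR/\varepsilon)^r<2^m$ cells of side $\varepsilon$. For part 2, apply part 1 to $x\mapsto f(x,0)-f(0,0)$, obtaining $x\ne x'$. Choose $i$ with $x_i\ne x_i'$ and set $y_i=1$ in both inputs. ∎

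### 3.2 State-Space Layers

**Definition 3.4 (SSM).** An SSM has $L$ layers with states in $\mathbb R^d$. Each layer has a fixed initial state and reads the positions either forward or backward. At position $t$, which holds token $w_t$, layer $\ell$ uses coefficients
$$(A_t,b_t)=\varphi_\ell(t,w_t,h^1_t,\dots,h^{\ell-1}_t).$$
Its *exact update* is $A_tg+b_t$, where $g$ is its preceding state. The answer is a function of the token and all states at the last position. This function and the maps $\varphi_\ell$ are arbitrary, and the whole model may depend on $n$. A layer is *non-expansive* if all its matrices $A_t$ are contractions.

Projections, gating, normalization, residual connections and feedforward networks are absorbed into the maps $\varphi_\ell$. The dimension $d$ counts all heads of a layer.

Mamba's transition $\exp(\Delta_tA)$ is a contraction when $\Delta_t\ge0$ and $A$ is diagonal and nonpositive. So is the Gated DeltaNet transition $\alpha_t(I-\beta_tk_tk_t^\top)$ [YKH25] when $\|k_t\|=1$, $\alpha_t\in[0,1]$ and $\beta_t\in[0,2]$. DeltaProduct uses products of such matrices.

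A short convolution takes one extra diagonal layer, used as a circular buffer. The selection functions of [CLL+24] are weighted sums over all positions. They take one forward and one backward layer with $A_t=I$.

### 3.3 Precision

**Definition 3.5 (Fixed-point precision).** A layer has *fixed-point precision $p$* if its states lie in a set $\Omega$ contained in the ball of radius $2^p$. A step is *legal* if its result lies in $\Omega$ and is within $2^{-p}$ of the exact update. We require that the exact update lie in $\Omega$ after any legal history.

**Definition 3.6 (Floating-point precision).** A diagonal layer has *floating-point precision $p$* if every nonzero entry $a$ of its matrices satisfies $\big|\log|a|\big|\le2^{p+1}$. A step is *legal* if each coordinate is the exact update times a factor in $[1-2^{-p},1+2^{-p}]$.

The range in Definition 3.6 contains the $p$-bit floats of [CLL+24]. A *run* consists of legal steps in every layer. A model *evaluates* $T_H$ if every run gives the right answer.

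Definition 3.5 covers three familiar situations.

1. **Exact bounded-precision arithmetic.** If the points of $\Omega$ are more than $2^{-p}$ apart, the exact run is the only run. Hence a rational model whose state entries have $p'$ bits, as in [MJL+26], has precision $O(p'+\log d)$.
2. **Tolerance to rounding.** If $\Omega$ is the whole ball, we are asking that the model not overflow and that errors of size $2^{-p}$ not change its answer.
3. **Real arithmetic with a margin.** Take a non-expansive model whose exact states have norm at most $\Lambda\ge1$ and whose maps $\varphi_\ell$ are $\Lambda$-Lipschitz. Suppose its answer is the sign of a $\Lambda$-Lipschitz score of magnitude at least $1/\Lambda$. A perturbed forward layer satisfies
$$\tilde h_t-h_t=\tilde A_t(\tilde h_{t-1}-h_{t-1})+(\tilde A_t-A_t)h_{t-1}+(\tilde b_t-b_t)+e_t,$$
and likewise for a backward layer. Errors thus grow by at most $(nL\Lambda)^{O(1)}$ per layer, so the model has precision $O(L\log(nL\Lambda))$.

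## 4 Collisions in State-Space Layers

Section 4.1 reduces the problem to a single layer. Section 4.2 finds a true and a false input with nearby transition matrices. Section 4.3 brings the two matrices much closer. Section 4.4 completes the non-expansive case, and Section 4.5 treats other layers.

### 4.1 Removing Layers

Let $V$ be a leftmost subtree of height less than $H$. Fix the leaves outside $V$ so that the root takes the value of $V$. Cut the interval from the first to the last leaf of $V$ into consecutive segments, one per leaf. The *span* of a subtree of $V$ is the union of the segments of its leaves.

**Definition 4.1 (Family).** An *$(\ell,h)$-family* fixes the states of layers $1,\dots,\ell$ outside the span of $V$. It also gives two *versions* of every height-$h$ subtree $u$ of $V$. Version $v\in\{0,1\}$ consists of leaf values that make $u$ evaluate to $v$, together with states of layers $1,\dots,\ell$ on the span of $u$. Every choice of versions must form a run of the first $\ell$ layers.

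Layer $\ell$ has *cost $k$* if an $(\ell,h+k)$-family exists whenever an $(\ell-1,h)$-family exists and $h+k$ is at most the height of $V$. Cost $k$ implies every larger cost.

**Lemma 4.2.** If $V$ has height $Lk<H$ and every layer has cost $k$, then the model does not evaluate $T_H$.

*Proof.* The two values of each leaf form a $(0,0)$-family. Hence an $(L,Lk)$-family exists. Its two versions of $V$ give runs on inputs with different values. These runs have the same token and states at the last position, which lies outside the span of $V$. ∎

Fix an $(\ell-1,h)$-family. The coefficients of layer $\ell$ on the span of $u$ depend only on the version of $u$. For a subtree $U$ of height $h+k$ and a choice $z$ of versions inside it, the exact updates therefore compose to an affine map $F_U(z)$. Call a state at a given position *reachable* if exact updates produce it under some choice of versions.

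**Lemma 4.3.** Let layer $\ell$ have fixed-point precision $p$. Suppose each subtree $U$ of height $h+k$ admits choices $z^0,z^1$ with $T_k(z^v)=v$ and
$$\|F_U(z^0)g-F_U(z^1)g\|\le2^{-p}$$
for every reachable state $g$ entering $U$. Then an $(\ell,h+k)$-family exists.

*Proof.* Run layer $\ell$ exactly with $z^0$ chosen in every $U$, and call this the reference run. It supplies the states outside $V$ and version 0 of each $U$.

For version 1, start from the reference state entering $U$ and follow $z^1$ exactly. At the final step, store the reference state instead. This step is legal by hypothesis. Both versions begin and end in the same states, so they can be chosen independently in different subtrees. ∎

**Definition 4.4 (Program).** A *program* assigns square matrices $M_u(0),M_u(1)$ to each leaf $u$. We write $M(z)$ for the product of the matrices $M_u(z_u)$, with later leaves on the left. The products after and before $u$ are $M_{>u}(z)$ and $M_{<u}(z)$. An *$\varepsilon$-collision* is a pair $z,z'$ with different formula values and $\|M(z)-M(z')\|\le\varepsilon$.

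We use two operations on programs. After fixing some leaves, we absorb their matrices into neighboring free leaves. After choosing a false and a true input for every subtree of some height, we treat those subtrees as new leaves. The tree is symmetric under reversal, so all arguments apply to backward layers too.

### 4.2 A First Collision

**Lemma 4.5.** For $0<\varepsilon\le1$, there is a height $k=O(\log(d/\varepsilon))$ at which every program of $d\times d$ contractions has an $\varepsilon$-collision.

*Proof.* Take $m=O(d^2\log(d/\varepsilon))$ from Fact 3.3, with $r=d^2$, $R=1$ and accuracy $\varepsilon/(3d)$. Put
$$\delta=\frac{\varepsilon^2}{18m},\qquad N=\lfloor d/\delta\rfloor+1,\qquad k=\lceil\log m\rceil+\lceil\log N\rceil.$$
Restrict the upper $\lceil\log N\rceil$ levels to $D_N$. In each term, call the first subtree the *window* and the second the *mask*. Restrict each window to $D_m$.

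**Finding a window with little loss.** Visit the windows in order. Let $P$ be the product of all matrices before the current window, and let $W(z)$ be the product inside it. Suppose some $z$ satisfies
$$\|W(z)P\|_F^2\le\|P\|_F^2-\delta.$$
Then fix the window to $z$, set its mask to false, and move on. The squared Frobenius norm starts at $d$ and never increases. So we reach a window in which every $z$ loses less than $\delta$. All earlier terms are false.

**Replacing contractions by orthogonal matrices.** Write each matrix in this window in polar form $W_u(v)=Q_u(v)S_u(v)$, with $Q_u(v)$ orthogonal and $0\preceq S_u(v)\preceq I$. Since $(I-S)^2\preceq I-S^2$ for such $S$, every matrix $X$ satisfies
$$\|(W_u(v)-Q_u(v))X\|_F^2\le\|X\|_F^2-\|W_u(v)X\|_F^2.$$
We have the telescoping identity
$$W(z)P-Q(z)P=\sum_{u=1}^{2m}Q_{>u}(z)\big(W_u(z_u)-Q_u(z_u)\big)W_{<u}(z)P.$$
The losses at the $2m$ steps sum to less than $\delta$. By Cauchy–Schwarz,
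$$\|W(z)P-Q(z)P\|\le\sqrt{2m\delta}=\varepsilon/3\qquad\text{for every }z.$$

**Colliding the orthogonal program.** Fact 3.3 gives $x\ne x'$ with $\|Q(x,0)-Q(x',0)\|\le\varepsilon/3$. Let $i$ be the last index where they differ. Set $y_i=1$ in both inputs, obtaining $z$ and $z'$.

The factors after $x_i$ are orthogonal and common to the two products, both before and after this change. So the distance is unchanged. Now $D_m(z)=x_i\ne x_i'=D_m(z')$, and $\|W(z)P-W(z')P\|\le\varepsilon$.

Set this window's mask to true and all later terms to false. The remaining factors are common contractions, so we have an $\varepsilon$-collision. ∎

### 4.3 Refining a Collision

Using Lemma 4.5 with $\varepsilon=2^{-p}$ would require a tree of size $2^{O(p)}$, which gives no polynomial bound at logarithmic precision. We use it only to make the two matrices at each leaf polynomially close. The program is then nearly additive, and its first-order term can be cancelled.

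**Lemma 4.6.** There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le cd^{-16}$, and consider a program of $d\times d$ contractions with $\|M_u(1)-M_u(0)\|\le\varepsilon$ for every $u$. It has an $\varepsilon^{3/2}$-collision at height $O(\log d+\log\log(1/\varepsilon))$.

*Proof.* Take $m=O(d^2\log(d/\varepsilon))$ from Fact 3.3, with $r=d^2$, $R=1$ and accuracy $\varepsilon^2/d$. Restrict the tree to $D_m$. Telescoping gives
$$M(z)=M(0)+\sum_{u=1}^{2m}z_u\,M_{>u}(0)\big(M_u(1)-M_u(0)\big)M_{<u}(z).$$
We also have $\|M_{<u}(z)-M_{<u}(0)\|\le(u-1)\varepsilon$. Replacing each $M_{<u}(z)$ by $M_{<u}(0)$ thus gives an affine function $f$ with $\|M(z)-f(z)\|\le2m^2\varepsilon^2$.

By Fact 3.3, some $z,z'$ with different values satisfy $\|f(z)-f(z')\|\le\varepsilon^2$. Hence $\|M(z)-M(z')\|\le5m^2\varepsilon^2$. For small enough $c$, the hypothesis on $\varepsilon$ implies $5m^2\le\varepsilon^{-1/2}$. ∎

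### 4.4 The Cost of a Non-Expansive Layer

From now on, put
$$s=dp,\qquad J=\log\Big(2+\frac p{\log s}\Big).$$

**Lemma 4.7.** Let a layer have fixed-point precision $p$ and matrices of norm at most $1+\eta$. If the span of $V$ has at most $1/\eta$ positions, then the layer has cost $O(J\log s)$.

*Proof.* Divide the state after the $t$-th step inside $V$ by $(1+\eta)^t$, which is less than 4. The rescaled recurrence is non-expansive, and its reachable states have norm at most $2^p$. By Lemma 4.3, it suffices to bring the rescaled exit states within $2^{-p-2}$.

Take $m=O(d(p+\log d))$ from Fact 3.3, with $r=d$, $R=2^{p+2}$ and accuracy $2^{-p-3}/d$. Put $\varepsilon_*=2^{-2p-5}/m$.

**Linear parts.** The linear parts of the versions form a program of contractions. Let $\varepsilon_0=s^{-C_0}$, with the constant $C_0$ chosen so that $\varepsilon_0\le cd^{-16}$. Apply Lemma 4.5 with accuracy $\varepsilon_0$ to every subtree of the height it requires. Treat the resulting pairs as new leaves.

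Now apply Lemma 4.6 repeatedly in the same way, until the accuracy is at most $\varepsilon_*$. After $j$ rounds the accuracy is $\varepsilon_0^{(3/2)^j}$. Since $\log(1/\varepsilon_*)=O(p+\log s)$, there are $O(J)$ rounds, each of height $O(\log s)$.

**Offsets.** Restrict the next $\lceil\log m\rceil$ levels to $D_m$. Variable $u$ now acts by
$$g\mapsto A_u(z_u)g+b_u(z_u),\qquad\|A_u(1)-A_u(0)\|\le\varepsilon_*.$$
This map sends reachable states to reachable states, so $\|b_u(z_u)\|\le2^{p+1}$. On a reachable state, replacing $A_u(z_u)$ by $A_u(0)$ causes an error of at most $2^p\varepsilon_*$. For a reachable entry state $g$, the exit state is therefore
$$A(0)g+\sum_{u=1}^{2m}A_{>u}(0)\,b_u(z_u)+E,\qquad\|E\|\le2m\,2^p\varepsilon_*=2^{-p-4}.$$

The sum is affine in $z$ and independent of $g$. Its coefficients have norm at most $2^{p+2}$. Fact 3.3 gives two inputs with different values whose sums are within $2^{-p-3}$. Their exit states are within $2^{-p-3}+2\cdot2^{-p-4}=2^{-p-2}$. ∎

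### 4.5 The Cost of Diagonal and Block-Diagonal Layers

The next two lemmas need no bound on $\|A_t\|$. Their proofs are in Appendices A and B.

**Lemma 4.8.** A diagonal layer of floating-point precision $p$ has cost $O(\log(d(p+\log n)))$.

**Lemma 4.9.** Let a layer have fixed-point precision $p$. Suppose its matrices are block diagonal for a fixed partition into blocks of size at most $\beta$. Then it has cost $O((\beta+\log d)\log s)$.

## 5 Hardness

This section turns the costs of Section 4 into lower bounds and compares them with constructions. Each lower bound holds for all encodings in Section 3.1, and hence for Boolean formulas and for arithmetic formulas over any ring with $1\neq0$. Constants may depend on the encoding.

**Theorem 5.1 (Main result).** Let an $L$-layer SSM have dimension $d$, fixed-point precision $p$, and transitions of norm at most $1+\eta$, where $\eta\ge0$. If it evaluates the AND–OR tree with $n$ leaves, then
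$$\min\{n,1/\eta\}\le(dp)^{O(LJ)},\qquad J=\log\Big(2+\frac p{\log(dp)}\Big).$$

*Proof.* Let $k=O(J\log s)$ be the cost in Lemma 4.7. Suppose both $n$ and $1/\eta$ exceed a large constant times $4^{Lk}$. Then $V$ can be chosen with height $Lk<H$ and with at most $1/\eta$ positions in its span. Lemmas 4.7 and 4.2 show that the model fails. ∎

**Corollary 5.2.** Suppose a non-expansive SSM of fixed-point precision $p$ evaluates the tree.

1. If $p=O(\log d)$, then $d\ge n^{\Omega(1/L)}$.
2. If $p=O(\log n)$ and $L$ is constant, then $d\ge n^{\Omega(1/(L\log2L))}$.
3. If $d$ and $p$ are polylogarithmic in $n$, then $L=\Omega(\log n/(\log\log n)^2)$.
4. For all parameters, $dp\ge2^{\Omega(\sqrt{(\log n)/L})}$.

The same bounds hold for transitions of norm at most $1+n^{-a}$, for any fixed $a>0$.

*Proof.* Under either norm bound, Theorem 5.1 gives $\log n=O(LJ\log s)$. In part 1, we have $J=O(1)$ and $s=d^{O(1)}$. In part 2, put $\gamma=\log s/\log n$. Then $L\gamma\log(2+O(1/\gamma))=\Omega(1)$, so $\gamma=\Omega(1/(L\log2L))$, and the factor $p$ in $s$ is negligible. Parts 3 and 4 follow from $J=O(\log s)$. ∎

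**Theorem 5.3 (Diagonal models).** If an SSM with $L$ diagonal layers of dimension $d$ and floating-point precision $p$ evaluates the tree, then $d(p+\log n)\ge n^{\Omega(1/L)}$.

*Proof.* Combine Lemmas 4.8 and 4.2. ∎

**Theorem 5.4 (Unconstrained blocks).** Let an $L$-layer SSM have dimension $d$ and fixed-point precision $p$. Suppose each layer is block diagonal for a fixed partition into blocks of size at most $\beta$. If the model evaluates the tree, then
$$\log n=O\big(L(\beta+\log d)\log(dp)\big).$$

*Proof.* Combine Lemmas 4.9 and 4.2. ∎

Taking $\beta=\sqrt{\log n}$ and $\beta=d$ gives the last two rows of Table 1.

**Theorem 5.5 (Constructions).** When the input consists of the leaves alone, each of the following forward models evaluates the tree, with exact arithmetic and fixed-point precision $O(\log d)$.

1. $L$ diagonal layers with gates in $\{0,1\}$ and $d\le4n^{1/L}$.
2. One unconstrained layer with $d=\log n+1$.
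3. For $0<\eta\le1$, two layers with transitions of norm at most $1+\eta$ and $d=O(\eta^{-1}\log n)$.

With $p=O(\log n)$, all three remain correct when $\Omega$ is the whole ball, and the first is also correct under Definition 3.6.

The proof is in Appendix C.

**Remark 5.6.** The bounded dynamic range in Theorem 5.1 is necessary. Divide the matrices in part 2 by a power of two between $d$ and $2d$. The layer becomes non-expansive, and its states are still exactly representable with $O(\log n)$ exponent bits. Theorem 5.3 shows that diagonal layers gain no comparable benefit from exponents.

## 6 Conclusion

A non-expansive layer of permutation matrices solves an $\mathsf{NC}^1$-complete problem in dimension five. Yet at logarithmic fixed-point precision, with exact or error-tolerant arithmetic, constantly many non-expansive layers need polynomial dimension for a balanced formula. In this setting, replacing diagonal transitions by stable dense ones can improve only the exponent. Allowing expansion reduces the dimension to $\log n+1$.

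Two questions remain open. We do not know whether the factor $J$ in Theorem 5.1 is needed when $p$ is much larger than $\log d$. We also do not know whether constantly many unconstrained layers of polylogarithmic dimension and precision can evaluate all formulas in Buss's postfix notation, where the gates are part of the input.

# Appendix

**Roadmap.** Appendix A proves Lemma 4.8, Appendix B proves Lemma 4.9, and Appendix C proves Theorem 5.5.

## A Diagonal Floating-Point Layers

We use Erdős's form of the Littlewood–Offord lemma [Erd45]. Suppose $N$ real numbers each have magnitude at least $\theta>0$. Then the sum of a uniformly random subset lies in any given open interval of length $\theta$ with probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}\le N^{-1/2}$.

*Proof of Lemma 4.8.* Fix an $(\ell-1,h)$-family. We first make the multipliers equal, and then the states.

**Multipliers.** In each subtree of height $h+\lceil\log(d+m_1)\rceil$, restrict the upper levels to $D_{d+m_1}$. Here $m_1=O(d(p+\log n+\log d))$ is large enough for the use of Fact 3.3 below.

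Initially no coordinate is marked. Suppose some value of a free variable has multiplier zero in an unmarked coordinate. Fix the variable to that value, fix its partner to zero, and mark the coordinate. Repeat while possible. This fixes at most $d$ terms, all false.

In a marked coordinate, the total multiplier is now always zero. In an unmarked coordinate, the product over the free variables is always nonzero. The logarithm of its magnitude is $O(n2^p)$ in absolute value.

Apply Fact 3.3 to these logarithms and to the signs, with the free $y$-variables set to zero and accuracy $2^{-p-3}$. This gives $x\ne x'$. Set $y_i=1$ at an index where they differ, which multiplies both products by the same factor. We obtain choices with values 0 and 1 whose total multipliers satisfy
$$\alpha_j^0=\lambda_j\alpha_j^1,\qquad|\lambda_j-1|\le2^{-p-2},\qquad j=1,\dots,d.$$

In the choice with value 1, multiply coordinate $j$ by $\lambda_j$ at the last step. This is legal. The two choices now act by affine maps with exactly the same linear part. Treat them as new leaves.

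**States.** Put $N=4d^2$ and $m=dN+m_2$, where $m_2=O(d(p+\log d))$. Process the subtrees $\lceil\log m\rceil$ levels higher in the order in which the layer reads them. The state entering the current subtree is then fixed. Restrict this subtree to $D_m$. Its exit state has coordinates
$$f_j(z)=f_j(0)+\sum_u\Delta_{j,u}z_u.$$

For $j=1,\dots,d$ in turn, rank the unreserved terms by the larger of their two values $|\Delta_{j,u}|$, and reserve the top $N$. In each of these terms, call a variable attaining the larger value *spare*, and fix its partner to zero. Spare variables do not affect the value of the formula.

Let $\theta_j$ be the largest $|\Delta_{j,u}|$ among the $m_2$ terms that remain. The $N$ spare variables chosen for $j$ have coefficients of magnitude at least $\theta_j$ in $f_j$.

Apply Fact 3.3 on the remaining terms to the functions $f_j/\theta_j$ with $\theta_j>0$. We get inputs $z^0,z^1$ with values 0 and 1 such that
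$$|f_j(z^0)-f_j(z^1)|\le2^{-p-3}\theta_j$$
for all $j$ and every common setting of the spare variables.

Choose that setting uniformly at random. Condition on the spare variables not chosen for $j$. Erdős's lemma bounds the probability of $|f_j(z^1)|<\theta_j/2$ by $1/(2d)$. So some setting avoids all $d$ events. For this setting, each $f_j(z^0)$ equals $f_j(z^1)$ times a factor within $2^{-p-2}$ of one.

Apply these factors at the last step of $z^1$. At most one earlier adjustment occurs at that position, and $(1+2^{-p-2})^2-1\le2^{-p}$. The step is therefore legal. Both versions now have the same exit state, which becomes the entry state of the next subtree.

With exact updates outside $V$, this gives a family for the first $\ell$ layers. The added height is $O(\log(d(p+\log n)))$. ∎

## B Block-Diagonal Layers

Section B.1 treats one block, Section B.2 combines blocks, and Section B.3 completes the proof. For $q\ge2$, call a program of $q\times q$ matrices *bounded* if every product over consecutive leaves has norm at most $q$. We use the convention $\sigma_{q+1}=0$.

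### B.1 One Block

**Lemma B.1.** For $0<\varepsilon\le1$, every bounded program has an $\varepsilon$-collision at height $O(q\log(q\log(2/\varepsilon)))$.

*Proof.* Put $\rho=\varepsilon/(8q^5)$. Take $m=O(q^3\log(q/\varepsilon))$ from Fact 3.3, for $q^2$ coordinates, range $R=q$ and accuracy $\rho^{q+1}/q$. Let $a=\lceil\log m\rceil+1$. We use a tree of height $qa+1$.

For $0\le j\le q$, call a subtree of height $ja$ *thin* if some input makes its product satisfy
$$\sigma_{q-j+1}\le\rho^{q-j+1}.$$
Every leaf is thin.

Suppose the first quarter of the tree is thin. Give it an input whose product has norm at most $\rho$, and make the second quarter false. The remaining quarters can produce either value. Both total products have norm at most $q\rho\le\varepsilon/2$, so they collide.

Otherwise, choose a subtree $U$ that is not thin and has the least possible height $ja$. Put $r=q-j+1$. Every product on $U$ has $\sigma_r>\rho^r$. Every subtree of height $(j-1)a$ has an input, which we call a *witness*, whose product has $\sigma_{r+1}\le\rho^{r+1}$.

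Restrict the upper $a-1$ levels of $U$ to $D_m$. Fill the subtree for $x_i$ with the bit $x_i$. In the subtree for $y_i$, put a witness in the first quarter, zeros in the second, and the bit $y_i$ in the other two. This subtree evaluates to $y_i$.

With $y=0$, Fact 3.3 gives $x\ne x'$ whose products on $U$ are within $\rho^{r+1}$. Let $i$ be their last differing index. Write the products as $SP$ and $SP'$, cutting just after the witness in term $i$.

Let $\Pi$ project onto the top $r$ left singular vectors of that witness's product. Then $(I-\Pi)P$ and $(I-\Pi)P'$ have norm at most $q\rho^{r+1}$. It follows that
$$\sigma_r(S\Pi)\ge\frac{\sigma_r(S\Pi P)}q\ge\frac{\rho^r-q^2\rho^{r+1}}q\ge\frac{\rho^r}{2q},
\qquad\|S\Pi(P-P')\|\le3q^2\rho^{r+1}.$$
The range of $\Pi$ has dimension $r$, so $S$ multiplies lengths on it by at least $\sigma_r(S\Pi)$. Hence
$$\|P-P'\|\le6q^3\rho+2q\rho^{r+1}\le8q^3\rho.$$

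Set $y_i=1$, and fix the leaves outside $U$ so that the root takes the value of $U$. The two values differ. The common factors before and after $P$ and $P'$ each have norm at most $q$. So the total products are within $8q^5\rho=\varepsilon$. ∎

### B.2 Many Blocks

**Lemma B.2.** For $0<\varepsilon\le1$, any $N$ bounded programs on the same leaves have a common $\varepsilon$-collision at height
$$O\big((q+\log N)\log(Nq\log(2/\varepsilon))\big).$$

*Proof.* Put $m=\lceil(Nq\log(2/\varepsilon))^C\rceil$ and $\varepsilon_j=\varepsilon\,(mq^2)^{j-\lceil\log N\rceil}$. For a large constant $C$, this $m$ satisfies Fact 3.3 with $r=Nq^2$, $R=q$ and accuracy $\varepsilon_0/q$. Let $k_0$ be the height in Lemma B.1 for accuracy $\varepsilon_0$.

We claim that any set of at most $2^j$ of the programs has a common $\varepsilon_j$-collision on every subtree of height $k_0+j\lceil\log m\rceil$. Lemma B.1 gives the case $j=0$.

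For the inductive step, split the set into parts $I_1,I_2$ of size at most $2^j$. Restrict the upper levels to $D_m$. Represent each $x_i$ by an $\varepsilon_j$-collision for $I_1$, and each $y_i$ by one for $I_2$.

With $y=0$, choose $x\ne x'$ whose products are within $\varepsilon_j$ for every program in $I_2$. Set $y_i=1$ at an index where they differ. The two formula values now differ.

For a program in $I_2$, changing $y_i$ moves each product by at most $q^2\varepsilon_j$. The distance is therefore at most $3q^2\varepsilon_j$. For a program in $I_1$, changing $x$ to $x'$ one variable at a time moves the product by at most $mq^2\varepsilon_j$. Both bounds are at most $\varepsilon_{j+1}$.

Taking $j=\lceil\log N\rceil$ proves the lemma. ∎

### B.3 From Bounded States to Bounded Programs

*Proof of Lemma 4.9.* Fix an $(\ell-1,h)$-family, and put $q=\beta+1$, where we may assume $\beta\le d$. Append a constant coordinate 1 to each block, so that its updates become linear.

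At each boundary between spans, a block has finitely many reachable vectors. Choose among them a basis of their linear span with maximum volume. By Cramer's rule, every reachable vector has coordinates in $[-1,1]$ in this basis.

Any sequence of consecutive versions sends reachable vectors to reachable vectors. Its matrix in the chosen bases thus has entries in $[-1,1]$. After padding with zeros, each block gives a bounded program of $q\times q$ matrices.

Apply Lemma B.2 in each subtree, with $N\le d$ and $\varepsilon=2^{-2p-1}/(qd)$. A reachable entry vector has coordinate norm at most $\sqrt q$, and each basis vector has norm at most $2^{p+1}$. The two exit states of each block therefore differ by at most $q2^{p+1}\varepsilon=2^{-p}/d$. Lemma 4.3 applies, and the added height is $O((\beta+\log d)\log s)$. ∎

## C Constructions

*Proof of Theorem 5.5.*

**Part 1.** Put $a=\lceil H/L\rceil$ and $d=4^a\le4n^{1/L}$. Layer $\ell$ stores the values of the height-$(\ell-1)a$ subtrees inside the current subtree of height $\min\{\ell a,H\}$.

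At the last leaf of the $i$-th such subtree, the layer overwrites coordinate $i$ with that subtree's value. The value is a function of the current state of layer $\ell-1$, or of the token if $\ell=1$. Otherwise each coordinate is preserved. The first layer with $\ell a\ge H$ determines the answer.

**Part 2.** View the formula as a binary tree with gate levels $1,\dots,2H$. Call a gate *decided* once its left child has been read and forces its value. We use a position-dependent automaton with states $0,\dots,2H$. Its state $j$ is the level of the highest decided ancestor of the next leaf, or zero if there is none.

On reading a leaf, let $u$ be the highest node ending there, and let $\nu$ be its level. If $j>\nu$, keep the state.

Otherwise the value of $u$ is known, because an undecided gate passes on the value of its right child. It equals the leaf if $j=0$, and the value forced at level $j$ if $j>0$. If $u$ is the root, record this value as the final state. If not, move to state $\nu+1$ when the value decides the parent of $u$, and to state zero when it does not.

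Encode the states as unit vectors, as in [MPS24]. This gives one layer of dimension $K=2H+1=\log n+1$. Its matrices and all their products have norm at most $\sqrt K$.

**Part 3.** Let $B$ be the least power of four with $B\ge K/\eta$. If $B\ge n$, store the entire input in one layer. Otherwise, the first layer stores the current block of $B$ leaves, as in part 1. The second layer runs the automaton of part 2 on the values of the blocks.

After $i<B$ positions of a block, the second layer holds the automaton's unit vector times $1+iK/B$. Each of these steps multiplies the state by a scalar at most $1+K/B\le1+\eta$. At the last position of the block, the layer applies the automaton's matrix divided by $1+(B-1)K/B$. This divisor is at least $K$, so that transition is a contraction.

**Precision.** In each construction, exact states have norm $d^{O(1)}$, and distinct ones are at least $d^{-O(1)}$ apart. This gives precision $O(\log d)$.

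We may assume $d\le n$. Products of consecutive transitions have norm $n^{O(1)}$, so errors of size $2^{-p}$ accumulate to at most $n^{O(1)}2^{-p}$. For a suitable $p=O(\log n)$, each map $\varphi_\ell$ and the output function can recover the exact states by rounding. In part 1, relative errors change a stored bit by at most $(1+2^{-p})^n-1$, so the same recovery works under Definition 3.6. ∎
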